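\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\title{Tight Bounds for Dynamic Unbalanced 1D Transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\begin{document}
\maketitle

\begin{abstract}
Unbalanced transportation on the line can be solved in near-linear time, but no exact algorithm was known to handle the insertion or deletion of a point in sublinear time.
We determine the complexity of this dynamic problem for all costs $|u-v|^p$ with integer $p$.
We give deterministic algorithms with $\Ot(\sqrt n)$ worst-case time per operation, for arbitrary masses when $p=1$ and for unit masses for every $p$. They also solve two-sided optimal partial transport.
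Under the OMv hypothesis, the exponent $1/2$ is optimal.
In the remaining case, arbitrary masses with $p\ge 2$, the 3SUM hypothesis rules out any polynomial gain over recomputation.
The lower bounds hold even for deciding whether one sink is used, whereas a balanced plan can be maintained in $\Oh(\log n)$ time.
\end{abstract}

\section{Introduction}

One-dimensional transport is mostly used as a subroutine.
Circuit placement tools call it to spread cells along a row~\cite{gouvine}, and sliced methods call it on projections of point clouds~\cite{spot,sopt}.
When a cell is moved, a sample is replaced or a window slides over a data stream, the next instance differs from the previous one in a few points.

Gouvine~\cite{gouvine} solves the unbalanced problem with cost $|u-v|$ in $\Oh(n\log n)$ time, as fast as the balanced one. His algorithm keeps the solution in an implicit \emph{positional encoding}, where one operation shifts a long run of sources.
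This suggests a stronger goal: to update the solution without reading the whole instance.
The representation has to be implicit, since one insertion can change the partner of every source. With arbitrary masses, it can also fill a linear number of sinks.

This paper shows when that goal can be reached, and at what cost.
We write $n$ for a bound on the number of points, and $\Ot$ hides powers of $\log n$. The problem and its two queries, for the optimal value and for the optimal plan, are defined in Section~\ref{sec:problem}.

\begin{theorem}\label{thm:main}
Fix an integer $p\ge1$, and consider unbalanced transportation with cost $|u-v|^p$ under insertions and deletions of sources and sinks.
\begin{enumerate}
\item[(a)] For $p=1$ and arbitrary real masses, every update and query can be performed deterministically in $\Oh(\sqrt n\log^3 n)$ worst-case time.
\item[(b)] For every $p$ and unit masses, the same holds with time $\Ot(\sqrt n)$.
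\item[(c)] For every $p$ and unit masses, amortized time $\Oh(n^{1/2-\varepsilon})$ per operation is impossible for any $\varepsilon>0$, unless the OMv hypothesis fails.
\item[(d)] For $p\ge2$ and polynomially bounded integer masses, amortized time $\Oh(n^{1-\varepsilon})$ per operation is impossible for any $\varepsilon>0$, unless the 3SUM hypothesis fails.
\end{enumerate}
The lower bounds hold even if only one of the two queries is supported.
\end{theorem}

For the problem of~\cite{gouvine}, bound (d) is matched by recomputing with the algorithm of~\cite{aggarwal}. Under the two hypotheses, the time per operation is therefore known up to factors $n^{o(1)}$ in every case:
\begin{center}
\begin{tabular}{l|cc}
 & unit masses & polynomially bounded integer masses\\\hline
$p=1$ & $n^{1/2}$ & $n^{1/2}$\\
$p\ge2$ & $n^{1/2}$ & $n$
\end{tabular}
\end{center}

A balanced plan is determined by prefix sums of the masses, so a search tree answers plan queries in $\Oh(\log n)$ time per operation.
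The gap between balanced and unbalanced transport, which disappears in the static setting, thus comes back in the dynamic one.

\section{Prior work}

The static problem is well studied.
Aggarwal et al.~\cite{aggarwal} give an $\Oh(n\log n)$ algorithm for $p=1$. For bitonic Monge costs, which include $|u-v|^p$, they take $\Oh(n\log M)$ time with integer masses of total $M$.
Gouvine~\cite{gouvine} gives an explicit algorithm for $p=1$ and introduces the positional encoding.
For unit masses, quadratic algorithms underlie sliced partial transport~\cite{spot,sopt}. The optimal partial matchings of all sizes can be computed in near-linear time, by Chapel and Tavenard~\cite{chapel} for $p=1$, and by Angrick et al.~\cite{angrick} for larger $p$, using fast convolution.

Less is known under updates.
Xu and Ding~\cite{xuding} maintain an exact plan for general costs, but spend linear time per simplex pivot.
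Goranci et al.~\cite{goranci} reach sublinear update time for balanced matching in the plane, with a constant approximation factor.
For balanced instances on the line with $p=1$, maintaining the value by a square-root decomposition is folklore.
The difficulty of the unbalanced problem is that the transported mass must itself be chosen again after each update. We know of no earlier exact sublinear algorithm for it, nor of earlier lower bounds.

We borrow several tools.
For $p=1$, partial transport is known to be a flat norm~\cite{piccoli}, and hence a total variation problem~\cite{morgan}. Such problems decompose by thresholds~\cite{hochbaum,chambolle}, which was exploited on chains in~\cite{kolmogorov}.
For unit masses we use monotone matrix searching~\cite{smawk}, and the idea of refreshing convolution tables periodically~\cite{reif}.
Our contribution on the algorithmic side is to find block summaries that remain valid when a distant update shifts the block, and from which the optimum can be recovered without opening the blocks.

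\section{Algorithms}

We first state the problem and its basic properties.
We then describe a block summary for arbitrary masses and another one for unit masses.
Finally, we show how to maintain them and prove the complexity bounds.

\subsection{Problem statement}\label{sec:problem}

Source $i$ has position $u_i$ and supply $s_i>0$, and sink $j$ has position $v_j$ and demand $d_j>0$. Positions may coincide.
Let $c(u,v)=|u-v|^p$, and fix a reward $\lambda\in(0,\infty]$. The problem is
\begin{align}
&\text{minimize} &&\sum_{i,j}\bigl(c(u_i,v_j)-\lambda\bigr)x_{ij}\label{eq:problem}\\
&\text{subject to} &&\sum_j x_{ij}\le s_i,\qquad \sum_i x_{ij}\le d_j,\qquad x_{ij}\ge0.\nonumber
\end{align}
For finite $\lambda$, this is optimal partial transport~\cite{sopt}. Charging $\alpha$ per unit of unsent supply and $\beta$ per unit of unmet demand gives the same problem with $\lambda=\alpha+\beta$, up to an additive constant.

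Once $\lambda$ exceeds all costs, an optimal plan moves as much mass as possible, at minimum cost. This is the meaning of $\lambda=\infty$. When the demand is at least the supply, it is the problem of~\cite{gouvine}.
Our algorithms treat $\infty$ as a symbol, and compare affine functions of $\lambda$ lexicographically. Any finite run then agrees with the run for all large real $\lambda$, so we assume $\lambda$ finite in their analysis.

The \emph{load} of a point is the mass that it sends or receives. Starting from the empty instance, we support:
\begin{itemize}
\item \textsc{Insert} and \textsc{Delete}, for a source or a sink. A change of mass or position is one of each.
\item \textsc{Value}, which returns the optimal value (for $\lambda=\infty$, the transport cost).
\item \textsc{Plan}$(i,j)$, which returns $x_{ij}$ and the loads of $i$ and $j$. Between two updates, all answers refer to the same optimal plan.
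\end{itemize}
We count arithmetic operations and comparisons, and set $B=\lceil\sqrt n\,\rceil$.

\subsection{Properties}

The cost satisfies the Monge inequality
\begin{equation}\label{eq:monge}
c(u,v)+c(u',v')\le c(u,v')+c(u',v)\qquad\text{for } u\le u',\ v\le v'.
\end{equation}
Hence, for given loads, the \emph{monotonic} plan that pairs the sent and received mass from left to right is optimal.
With integer masses, every vertex of the feasible region is integral.

With unit masses, a solution is therefore a pair of sorted lists $(U,V)$ of matched sources and sinks, of equal length. Its transport cost is $C(U,V)=\sum_k c(U_k,V_k)$. The lists change little, even when all the pairs change.

\begin{lemma}\label{lem:exchange}
Let $(U,V)$ be optimal for unit masses. Deleting an unmatched point keeps it optimal.
For any other update, add the inserted point to its list, or take the deleted point out of its list, so that the lengths differ by one.
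An optimal solution is then obtained by adding one unmatched point to the shorter list, or by removing one point from the longer list.
\end{lemma}

\begin{proof}
The first claim is clear.
Let $M$ and $M'$ be optimal matchings before and after the update of a point $x$, with $M$ given by $(U,V)$.
A component of $M\triangle M'$ that avoids $x$ can be switched in either matching. By optimality of both, switching it does not change the objective.
We may thus assume that $M\triangle M'$ is empty or is a single path with endpoint $x$.
If it is empty, $x$ is an inserted point that stays unmatched, and we remove it again.
Otherwise, the only point besides $x$ that changes status is the other endpoint of the path.
\end{proof}

\subsection{Positional encoding for arbitrary masses}

In this subsection $p=1$.
List all points by position, as $q_1<\dots<q_h$.
To separate coincident points, we move each one by an infinitesimal times its serial number. This is again handled by lexicographic comparison, and the resulting plan is optimal for the original positions by continuity.

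Let $m_k$ be the supply of point $k$, or minus its demand.
Let $y_k=m_1+\dots+m_k$ with $y_0=0$, and $\ell_k=q_{k+1}-q_k$ with $\ell_h=0$. Put $\mu=\lambda/2$.

\begin{definition}
An \emph{encoding} is a vector $(z_0,\dots,z_h)$ with $z_0=0$ and $z_h=y_h$. Its increments are $e_k=z_k-z_{k-1}$, and its energy is
\[
E(z)=\sum_{k=1}^h\bigl(\mu|z_k-z_{k-1}|+\ell_k|z_k-y_k|\bigr).
\]
\end{definition}

The number $z_k$ stands for the signed unused mass among the first $k$ points. This is a two-sided form of the encoding of~\cite{gouvine}, indexed by gaps instead of sources.

\begin{theorem}\label{thm:encoding}
If $z$ minimizes $E$, each $e_k$ lies between $0$ and $m_k$, and the monotonic plan with loads $|m_k-e_k|$ is optimal. The optimal value is $E(z)-\mu\sum_k|m_k|$.
\end{theorem}

\begin{proof}
Given a monotonic plan $x$, let $e_k$ be the signed unused mass of point $k$.
Then $f_k=y_k-z_k$ is the net flow across gap $k$. No gap is crossed in both directions, so the transport cost is $\sum_k\ell_k|f_k|$.
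Moreover, $\mu\sum_k|e_k|=\mu\sum_k|m_k|-\lambda\sum_{i,j}x_{ij}$.
The objective of the plan is thus $E(z)-\mu\sum_k|m_k|$.
Conversely, every encoding with each $e_k$ between $0$ and $m_k$ comes from a monotonic plan.

It remains to show that minimizers satisfy this condition.
Suppose that $e_k>\max(0,m_k)$; the case $e_k<\min(0,m_k)$ is symmetric.
Then $f_k-f_{k-1}=m_k-e_k<0$, so $f_{k-1}>0$ or $f_k<0$.
In the first case $k-1\ge1$, because $f_0=0$. Raising $z_{k-1}$ by a small $\eta$ lowers $|f_{k-1}|$ and $|e_k|$ by $\eta$, and raises $|e_{k-1}|$ by at most $\eta$. As $\ell_{k-1}>0$, the energy decreases.
In the second case $k<h$, and lowering $z_k$ decreases the energy in the same way.
\end{proof}

We now cut the encoding at a threshold $\tau$. Brackets denote $0/1$ indicators.
For indices $a<b$ and labels $\sigma_a,\dots,\sigma_b\in\{0,1\}$, let
\[
E^\tau_{ab}(\sigma)=\sum_{k=a+1}^b\Bigl(\mu|\sigma_k-\sigma_{k-1}|+\ell_k\bigl|\sigma_k-[y_k>\tau]\bigr|\Bigr).
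\]
Since $|s-s'|=\int\bigl|[s>\tau]-[s'>\tau]\bigr|\,d\tau$, we have
\begin{equation}\label{eq:coarea}
E(z)=\int_{\mathbb R}E^\tau_{0h}\bigl([z>\tau]\bigr)\,d\tau .
\end{equation}
The next lemma is the classical threshold argument~\cite{hochbaum,chambolle}, in the form that we need.

\begin{lemma}\label{lem:threshold}
Among the minimizers of $E^\tau_{0h}$ with $\sigma_0=[0>\tau]$ and $\sigma_h=[y_h>\tau]$, there is a pointwise smallest one, $\sigma^\tau$.
There is a minimizer $z^*$ of $E$ such that $\sigma^\tau=[z^*>\tau]$ for all $\tau$.

For $a<b$, the restriction of $\sigma^\tau$ to $a,\dots,b$ is the smallest minimizer of $E^\tau_{ab}$ with end labels $[z_a^*>\tau]$ and $[z_b^*>\tau]$. For $a<k<b$,
\begin{equation}\label{eq:candidates}
z^*_k\in\{z^*_a,\ z^*_b,\ y_{a+1},\dots,y_b\}.
\end{equation}
\end{lemma}

\begin{proof}
For $\tau\le\tau'$, we have $[y_k>\tau]\ge[y_k>\tau']$, and a term-by-term comparison gives
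\[
E^\tau_{0h}(\sigma\vee\sigma')+E^{\tau'}_{0h}(\sigma\wedge\sigma')\le E^\tau_{0h}(\sigma)+E^{\tau'}_{0h}(\sigma').
\]
If $\sigma$ and $\sigma'$ are optimal for $\tau$ and $\tau'$, then $\sigma\vee\sigma'$ and $\sigma\wedge\sigma'$ have the right end labels for $\tau$ and $\tau'$, so they are optimal too.
Taking $\tau=\tau'$ shows that $\sigma^\tau$ exists. Taking $\tau<\tau'$ then gives $\sigma^{\tau'}\le\sigma^\tau$.

The labeling $\sigma^\tau$ is a right-continuous step function of $\tau$. It is all ones for small $\tau$ and all zeros for large $\tau$.
Hence $z_k^*=\min\{\tau:\sigma_k^\tau=0\}$ defines an encoding with $\sigma^\tau=[z^*>\tau]$. It minimizes the integrand of~\eqref{eq:coarea} everywhere.

A better labeling of $a,\dots,b$ with the same end labels, or an equally good one that is not above $\sigma^\tau$, could be spliced into $\sigma^\tau$, against its definition. This proves the claim on restrictions.
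The restriction thus depends on $\tau$ only through comparisons with the numbers in~\eqref{eq:candidates}, and $\sigma^\tau_k$ can only change at one of them.
\end{proof}

\begin{definition}
The \emph{score} of a labeling of $a,\dots,b$ is the triple
\[
\Bigl(E^\tau_{ab}(\sigma),\ \sum_{k=a+1}^b\sigma_k,\ \sum_{k=a+1}^b|\sigma_k-\sigma_{k-1}|\Bigr).
\]
The \emph{summary} $T^\tau_{ab}$ is the $2\times2$ matrix whose entry $(i,j)$ is the lexicographically smallest score with $\sigma_a=i$ and $\sigma_b=j$.
\end{definition}

Scores add up, so $T^\tau_{ab}$ is the $(\min,+)$ product of $T^\tau_{ak}$ and $T^\tau_{kb}$.
By Lemma~\ref{lem:threshold}, $\sigma^\tau$ is the unique labeling of smallest score for its end labels. Therefore
\begin{equation}\label{eq:test}
\sigma_k^\tau=\arg\min_{i\in\{0,1\}}\Bigl(T^\tau_{ak}\bigl([z_a^*>\tau],i\bigr)+T^\tau_{kb}\bigl(i,[z_b^*>\tau]\bigr)\Bigr).
\end{equation}

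An update to the left of a block of points adds the same amount to all its values $y_k$. This only translates its summary, as a function of $\tau$.

\begin{lemma}\label{lem:summary}
A block $a+1,\dots,b$ of $\Oh(B)$ points can be preprocessed in $\Oh(B\log n)$ time, from its masses and gaps $\ell_k$ alone.
Given $y_a$, one can then obtain in $\Oh(\log n)$ time the matrix $T^\tau_{ab}$ for any $\tau$, or the integral of one of its coordinates over any bounded interval of thresholds.
\end{lemma}

\begin{proof}
Sort the numbers $y_k-y_a$, and sweep $\tau-y_a$ across them.
Keep the matrices $T^\tau_{k-1,k}$ at the leaves of a balanced binary tree, and their products at the inner nodes.
Each crossing changes one leaf and costs $\Oh(\log n)$.
Record the successive values of the root, with their running integrals. Queries are answered by binary search.
\end{proof}

Suppose that the points are split into blocks at indices $0=k_0<\dots<k_K=h$.
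Algorithm~\ref{alg:locate} computes $z^*$ at these indices from the summaries. It is called as \textsc{Locate}$(0,K)$.

\begin{algorithm}
\caption{\textsc{Locate}$(r,r')$, where $z^*$ is known at $a=k_r$ and $b=k_{r'}$}
\label{alg:locate}
\begin{algorithmic}
\If{$r'-r\ge2$}
\State $g\gets\lfloor(r+r')/2\rfloor$ and $k\gets k_g$
\State Take as candidates the sorted lists of values $y$ of the blocks, and $\{z_a^*,z_b^*\}$
\While{a candidate remains}
\State Take the median of each list, weighted by its number of remaining candidates
\State $\tau\gets$ the weighted median of these medians
\State Multiply the summaries of the blocks at $\tau$, and evaluate $\sigma_k^\tau$ by~\eqref{eq:test}
\If{$\sigma_k^\tau=0$}
\State $z_k^*\gets\tau$, and discard the candidates $\ge\tau$
\Else
\State Discard the candidates $\le\tau$
\EndIf
\EndWhile
\State \textsc{Locate}$(r,g)$ and \textsc{Locate}$(g,r')$
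\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:locate}
Algorithm~\ref{alg:locate} is correct and runs in $\Oh(K\log^3n)$ time.
\end{lemma}

\begin{proof}
The loop finds the smallest candidate $\tau$ with $\sigma^\tau_k=0$, which is $z_k^*$ by Lemma~\ref{lem:threshold}.
The remaining candidates of a block form an interval of its sorted list, and are stored as two indices. An iteration thus costs $\Oh((r'-r)\log n)$.
Lists holding at least half of the candidates have their median $\ge\tau$, and likewise for $\le\tau$. Each iteration therefore discards at least a quarter of the candidates, and there are $\Oh(\log n)$ iterations.
Finally, the recursion has $\Oh(\log n)$ levels, and the values $r'-r$ sum to at most $K$ on each level.
\end{proof}

\subsection{Shift tables for unit masses}

Now $p$ is any fixed positive integer, and all masses are one. Ties between positions are broken by serial number.
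Algorithm~\ref{alg:unit} follows Lemma~\ref{lem:exchange}. The difficulty is to find the best addition and the best removal: there can be linearly many candidates, each of which changes linearly many pairs.

\begin{algorithm}
\caption{Update of a point $x$ with unit masses}
\label{alg:unit}
\begin{algorithmic}
\If{$x$ is an unmatched point being deleted}
\State Delete $x$
\Else
\State Add $x$ to its matched list, or delete it from that list
\State $C^+\gets$ least transport cost after adding a point to the shorter list ($\infty$ if none)
\State $C^-\gets$ least transport cost after removing a point from the longer list
\State Apply the best addition if $C^+-\lambda<C^-$, and the best removal otherwise
\EndIf
\end{algorithmic}
\end{algorithm}

We describe a structure that finds the best addition to $V$ and the best removal from $V$. A second copy, with the two sides exchanged, handles $U$.

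The sinks are split into consecutive blocks. Each block contains between $B$ and $3B$ \emph{matched} sinks, and any number of unmatched ones; a sole block may be smaller. The lists $U$ and $V$ and the unmatched points are kept in balanced search trees with rank queries.

\begin{definition}
Consider a block with matched sinks $Y_1,\dots,Y_q$, and a \emph{stretch} $W$ of $\Oh(B)$ consecutive elements of $U$.
For a sorted list $Z$ and $0\le t\le|W|-|Z|$, let $C_t(Z)=\sum_kc(W_{t+k},Z_k)$.
The \emph{shift table} of the block stores, for all such $t$, the values
\[
C_t(Y),\qquad \min_{y\text{ unmatched in the block}}C_t(Y+y),\qquad \min_{y\in Y}C_t(Y-y),
\]
together with the minimizers.
\end{definition}

Filling the table directly takes at least $B^2$ operations. We reduce this to $\Ot(B)$ in two steps. Terms $c(W_i,\cdot)$ with $i$ out of range are read as zero.

\begin{lemma}\label{lem:diagonal}
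For sorted lists $W$ and $Y$ of total length $L$, the sums $\sum_jc(W_{t+j},Y_j)$ for all $t$ can be computed in $\Ot(L)$ time.
\end{lemma}

\begin{proof}
Cut the merged list in the middle, which splits $W$ into $W^-,W^+$ and $Y$ into $Y^-,Y^+$.
On $W^-\times Y^+$ and on $W^+\times Y^-$, the sign of $w-y$ is fixed, so $c(w,y)=\pm(w-y)^p$.
By the binomial formula, the contribution of each product to all the sums is given by $p+1$ convolutions, which take $\Ot(L)$ time~\cite{cantor}.
The pairs $(W^-,Y^-)$ and $(W^+,Y^+)$ are two instances of half the length, and are treated recursively.
\end{proof}

\begin{theorem}\label{thm:table}
A shift table can be built in $\Ot(B)$ time.
\end{theorem}

\begin{proof}
Let $P(t,k)=\sum_{j\le k}c(W_{t+j},Y_j)$. Lemma~\ref{lem:diagonal} gives $P(t,q)$ for all $t$, and hence $C_t(Y)$.

The matched sinks cut the block into gaps $0,\dots,q$, where gap $k$ follows $Y_k$. For an unmatched sink $y$ in gap $k$, and for the removal of $Y_k$, we have
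\begin{align}
C_t(Y+y)&=P(t,k)+c(W_{t+k+1},y)+P(t+1,q)-P(t+1,k),\label{eq:add}\\
C_t(Y-Y_k)&=P(t,k-1)+P(t-1,q)-P(t-1,k).\label{eq:remove}
\end{align}
The best $y$ in gap $k$ is the one closest to $W_{t+k+1}$, and is found in $\Oh(\log n)$ time. Empty gaps are skipped.

The optimal index $k$ is monotone in $t$.
Indeed, if $y$ precedes $y'$, the sorted list $Y+y$ is componentwise at most $Y+y'$. For $t<t'$, summing~\eqref{eq:monge} gives
\[
C_t(Y+y)+C_{t'}(Y+y')\le C_t(Y+y')+C_{t'}(Y+y).
\]
If $y'$ were the leftmost minimizer for $t$ and $y$ a minimizer for $t'$, the right side would be strictly smaller than the left side. The leftmost optimal gap is thus nondecreasing in $t$.
For removals, $Y-Y_k$ is componentwise at least $Y-Y_{k'}$ when $k<k'$. The same argument shows that the largest optimal $k$ is nonincreasing in $t$.

We search for these indices by divide and conquer, separately for additions and removals.
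A subproblem consists of a range $[t_1,t_2]$, a range $[k_1,k_2]$ containing their optimal indices, and the values $P(s,k_1)$ for $t_1-1\le s\le t_2+1$.
Initially, $k_1=0$, $k_2=q$ and these values are zero.
Let $t$ be the middle of $[t_1,t_2]$.
\begin{enumerate}
\item Compute $P(s,k)$ for $|s-t|\le1$ and $k_1\le k\le k_2$ by running sums. Find the optimal index $k^*$ for $t$ from~\eqref{eq:add} or~\eqref{eq:remove}, with the tie rule above.
\item Compute $P(s,k^*)$ for $t_1-1\le s\le t_2+1$. The differences $P(s,k^*)-P(s,k_1)$ come from Lemma~\ref{lem:diagonal}, applied to $Y_{k_1+1},\dots,Y_{k^*}$ and to the elements of $W$ with indices in $[t_1+k_1,\,t_2+k^*+1]$.
\item Recurse on $[t_1,t-1]$ and $[t+1,t_2]$. By monotonicity, one of them gets the range $[k_1,k^*]$ and the other gets $[k^*,k_2]$. Both have their initial values available.
\end{enumerate}
Apart from its recursive calls, a subproblem costs $\Ot(t_2-t_1+k_2-k_1+1)$.
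On one level of the recursion, the ranges of $t$ are disjoint and the ranges of $k$ share only endpoints. Each of the $\Oh(\log n)$ levels thus costs $\Ot(B)$.
\end{proof}

\subsection{Complexity analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We keep the points in blocks of size between $B$ and $3B$, a sole block being possibly smaller.
A block that grows too large is halved. One that becomes too small is merged with a neighbor, and the result is halved if necessary. There are $\Oh(B)$ blocks.

An update changes the masses, gaps or boundaries of $\Oh(1)$ blocks, which we rebuild by Lemma~\ref{lem:summary}.
We recompute the values $y_{k_r}$ from the total masses of the blocks, and run Algorithm~\ref{alg:locate}. This takes $\Oh(B\log^3n)$ time.

For a block with ends $a$ and $b$, Lemma~\ref{lem:threshold} shows that the score of $\sigma^\tau$ is
\[
T^\tau_{ab}\bigl([z_a^*>\tau],[z_b^*>\tau]\bigr).
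\]
Its first and third coordinates vanish when $\tau$ is below or above all the numbers in~\eqref{eq:candidates}. Their integrals are the energy of $z^*$ on the block and the sum of $|e_k|$ over the block.
Each integral needs at most three queries to Lemma~\ref{lem:summary}, one for each pair of end labels that occurs.
By Theorem~\ref{thm:encoding}, this answers \textsc{Value}.

For \textsc{Plan}, we compute $z^*$ inside the blocks of the two points. To do so, we run Algorithm~\ref{alg:locate} within each of them, with every point as its own block, in $\Oh(B\log^3n)$ time. This gives the two loads.
The unused supply and the unused demand among the first $k$ points are
\[
\frac12\Bigl(\sum_{l\le k}|e_l|+z_k^*\Bigr)\qquad\text{and}\qquad\frac12\Bigl(\sum_{l\le k}|e_l|-z_k^*\Bigr).
\]
We thus know the interval occupied by source $i$ in the cumulated sent mass, and the interval occupied by sink $j$ in the cumulated received mass. The flow $x_{ij}$ is the length of their intersection.
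\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Call a \emph{step} the insertion or deletion of one point, or a change of its matched status. Algorithm~\ref{alg:unit} performs $\Oh(1)$ steps per update.

When a block with matched sinks $V_{a+1},\dots,V_{a+q}$ is built, its stretch consists of the elements of $U$ with indices in $[a-B,\ a+q+B+1]$. After each step, we rebuild:
\begin{enumerate}
\item the blocks whose sinks have changed, splitting and merging as in part (a);
\item if $U$ has changed at index $i$, the blocks with $i\in[a-2B-1,\ a+q+2B+2]$;
\item the block that was built least recently.
\end{enumerate}
These are $\Oh(1)$ blocks, since $q\ge B$ unless there is only one. By Theorem~\ref{thm:table}, a step costs $\Ot(B)$.

There are at most $B$ blocks. By rule 3, the \emph{age} of a block, that is the number of steps since it was built, never exceeds $B$.
We claim that the stretch of each block consists of the current elements of $U$ with indices in
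\[
[a+\theta-B,\ a+\theta+q+B+1],
\]
for some integer $\theta$ with $|\theta|$ at most its age.
This holds with $\theta=0$ when the block is built.
A change of $V$ in another block changes $a$ by at most one, and leaves $U$ as it is.
A change of $U$ that does not trigger rule 2 lies outside the stretch and is not adjacent to it, so it shifts all its indices by the same amount, at most one.
In both cases $\theta$ changes by at most one, which proves the claim.

The stretch therefore contains all elements of $U$ with indices in $[a,\ a+q+1]$. Its position in $U$ is obtained by a rank query on its first element.

Suppose that $|U|=|V|+1$ and that we add a sink to some block.
Each earlier block is matched to $U_{a+1},\dots,U_{a+q}$, and each later block to $U_{a+2},\dots,U_{a+q+1}$, where $a$ and $q$ refer to the block in question.
The enlarged block is matched to $U_{a+1},\dots,U_{a+q+1}$.
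All these costs, with the best choice of the added sink, are entries of the shift tables.
Prefix and suffix sums over the blocks then give the best addition in $\Oh(B\log n)$ time.

If $|V|=|U|+1$ and we remove a sink, the reduced block is matched to $U_{a+1},\dots,U_{a+q-1}$, and each later block to $U_a,\dots,U_{a+q-1}$. The best removal is found in the same way.

Algorithm~\ref{alg:unit} thus runs in $\Ot(B)$ time, and is correct by Lemma~\ref{lem:exchange}.
It computes the new optimal value. \textsc{Plan} is answered by comparing ranks in $U$ and $V$.
\end{proof}

\section{Lower bounds}

We use two standard hypotheses, each for all $\varepsilon>0$.
\begin{itemize}
\item \textbf{OMv}~\cite{omv}. Given an $N\times N$ Boolean matrix and then $N$ Boolean vectors one at a time, no algorithm can output each Boolean vector--matrix product before seeing the next vector in total time $\Oh(N^{3-\varepsilon})$.
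\item \textbf{3SUM}~\cite{gajentaan,patrascu}. Given three sets $\mathcal A,\mathcal B,\mathcal C$ of $N$ polynomially bounded positive integers, no algorithm can decide in time $\Oh(N^{2-\varepsilon})$ whether $a+t=b$ for some $a\in\mathcal A$, $b\in\mathcal B$ and $t\in\mathcal C$.
\end{itemize}
We take $\lambda=\infty$, and only ask queries when the demand is at least the supply. The results extend to any fixed finite $\lambda$, by scaling the positions until all costs are below $\lambda$.

\subsection{Measuring the cost of a shift}

Consider an instance with integer masses and integer positions in $[0,L]$, with sources at $0$ and at $L$. Let its total demand be $H$, and its total supply $H+1$.
List the positions of the units of supply as $\bar u_0\le\dots\le\bar u_H$, and those of the units of demand as $\bar v_1\le\dots\le\bar v_H$.
Its \emph{shift cost} is the integer
\[
\Delta=\sum_{k=1}^H\bigl(c(\bar u_{k-1},\bar v_k)-c(\bar u_k,\bar v_k)\bigr).
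\]

\begin{lemma}\label{lem:probe}
The shift cost can be computed with $\Oh(\log(2HL))$ updates of unit sinks and queries. It suffices to use only \textsc{Value}, or only the load of one sink.
\end{lemma}

\begin{proof}
Let $R=(H+2)L$. Consider two unit sinks, or \emph{probes}, at $-R$ and at $L+\rho$, with $\rho\in[2L,2R]$.
With only the left probe, or only the right one, the instance is balanced. Its cost is then, respectively,
\[
F_-=R^p+\sum_kc(\bar u_k,\bar v_k)\qquad\text{or}\qquad F_+=\rho^p+\sum_kc(\bar u_{k-1},\bar v_k).
\]
Since $F_+-F_-=\Delta+\rho^p-R^p$, two \textsc{Value} queries give $\Delta$.

Now insert both probes. Some supply must go to a probe, and every source is strictly closer to every original sink than to either probe. An optimal plan therefore fills all the original sinks.
By integrality, the right probe has load $1$ in every optimal plan if $F_+<F_-$, and load $0$ if $F_+>F_-$.
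Its load thus compares $\rho$ with $\rho^*=(R^p-\Delta)^{1/p}$.
As $|\Delta|\le HL^p$, we have $\rho^*\in[2L,2R]$.
After $\Oh(\log R)$ bisection steps, $\rho^*$ is enclosed in an interval $[\rho_1,\rho_2]$ with $\rho_2^p-\rho_1^p<1$. This determines the integer $\Delta$.
\end{proof}

\subsection{Unit masses}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $M$ be an $N\times N$ Boolean matrix. Put $G=2N+1$ and $L=NG$.
For each row $r=1,\dots,N$, insert $2N$ unit sinks at the positions $(r-1)G+w_{r,k}$, where
\[
w_{r,2j-1}=2j-1,\qquad w_{r,2j}=2j-1+M_{rj}\qquad(1\le j\le N).
\]
They lie in this order in the interval $((r-1)G,\,rG)$, and the total demand is $H=2N^2$.

Given $t_1,\dots,t_N\in\{1,\dots,2N\}$, we place
\begin{itemize}
\item $t_1$ unit sources at $0$;
\item $2N+t_{r+1}-t_r$ unit sources at $rG$, for $1\le r<N$;
\item $2N+1-t_N$ unit sources at $L$.
\end{itemize}
These numbers are positive, and their sum is $H+1$.
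We have $\bar u_{k-1}\ne\bar u_k$ exactly when $k=2N(r-1)+t_r$ for some $r$. In that case $\bar u_{k-1}=(r-1)G$, $\bar u_k=rG$ and $\bar v_k=(r-1)G+w_{r,t_r}$. Hence
\[
\Delta=\sum_{r=1}^N\varphi(w_{r,t_r}),\qquad\text{where }\varphi(w)=w^p-(G-w)^p
\]
is strictly increasing on $[0,G]$.

When a vector $\xi\in\{0,1\}^N$ arrives, we set $t_r=2j-1+\xi_r$, for $j=1,\dots,N$ in turn.
Then $w_{r,t_r}=2j-1+\xi_rM_{rj}$, so that
\[
\Delta=N\varphi(2j-1)+\bigl(\varphi(2j)-\varphi(2j-1)\bigr)\sum_r\xi_rM_{rj}.
\]
By Lemma~\ref{lem:probe}, we obtain entry $j$ of $\xi^\top M$ in $\Oh(\log N)$ operations.

Going from $j$ to $j+1$ moves two sources from $L$ to $0$. Going to the next vector changes $\Oh(N)$ sources at each of $0$ and $L$, and $\Oh(1)$ at each other position.
Including the initial insertions, we perform $\Oh(N^2\log N)$ operations on $n=\Oh(N^2)$ points.
Amortized time $\Oh(n^{1/2-\varepsilon})$ would solve OMv in time $\Oh(N^{3-2\varepsilon}\log N)$.
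\end{proof}

\subsection{Arbitrary masses and strictly convex costs}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Let $\mathcal A=\{a_1<\dots<a_N\}$, $\mathcal B=\{b_1<\dots<b_N\}$ and $\mathcal C$ be subsets of $\{1,\dots,Q\}$. Put $H=2Q+1$ and $L=N$, and let $1\le t\le Q+1$ be an integer.

Place one source and one sink at each of $0,\dots,N$.
Choose the supplies so that the positions below $i$ hold $a_i+t$ units, for $1\le i\le N$, and the total is $H+1$.
Choose the demands so that the positions below $j$ hold $b_j$ units, and the total is $H$.
All masses are positive integers. Only the first and the last supply depend on $t$.

We have $\bar v_k=|\{j:b_j<k\}|$. Moreover, $\bar u_{k-1}\neq\bar u_k$ exactly when $k=a_i+t$, and these two positions are then $i-1$ and $i$. The shift cost is thus
\[
\Delta(t)=\sum_{i=1}^N\psi_i(\bar v_{a_i+t}),\qquad\text{where }\psi_i(v)=|v-i+1|^p-|v-i|^p.
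\]
For $p\ge2$, each $\psi_i$ is strictly increasing, by strict convexity.
Also $\bar v_{k+1}\ge\bar v_k$, with strict inequality exactly when $k\in\mathcal B$.
It follows that $\Delta(t+1)>\Delta(t)$ if and only if $a_i+t\in\mathcal B$ for some $i$.

By Lemma~\ref{lem:probe}, we can test all $t\in\mathcal C$ with $\Oh(N\log N)$ operations on $n=\Oh(N)$ points.
Amortized time $\Oh(n^{1-\varepsilon})$ would solve 3SUM in time $\Oh(N^{2-\varepsilon}\log N)$.
\end{proof}

\section{Implementation}

The algorithms have not been implemented, and we make no claim on their practical speed.
They need only search trees, sorting and polynomial multiplication.
If the positions, masses and finite reward are rationals with $\Oh(\log n)$ bits and a common denominator, every stored value has $\Oh(\log n)$ bits, and the convolutions can be done by fast integer multiplication.
The $\Ot(\sqrt n)$ bounds then hold on a word RAM.
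The instances of our reductions are of this form, so the upper and lower bounds apply to the same model.

\section{Conclusion}

We have shown that exact unbalanced transportation on the line can be maintained in $\Ot(\sqrt n)$ time per operation, if either the cost is the distance or the masses are equal.
Under the OMv and 3SUM hypotheses, the exponent is optimal, and no polynomial saving is possible when both conditions are dropped.

Both algorithms rely on the fact that a distant update acts on a block through a single number: a translation of the thresholds, or an offset between the two matched lists.
Our results do not cover Kullback--Leibler penalties, rewards that depend on the point, or a prescribed amount of transported mass. Whether the exponent $1/2$ can be reached for these variants is open.

\end{document}
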